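\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}
\newcommand{\valsymbreak}{\mbox{\sc ValSymBreak}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathit{val}}
\title{Propagating Symmetry Breaking Constraints:\\
Polynomial Upper and Lower Bounds in the Number of Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of enforcing domain consistency on a symmetry breaking
constraint that is free to choose which members of each symmetry class it keeps.
For any group $G$ of variable and value symmetries, given as a list, we give a
randomized construction of a complete symmetry breaking constraint, and of a CNF
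decomposition on which unit propagation enforces domain consistency. Its size is
polynomial in $|G|$ and in the numbers of variables and values. Under the
Exponential Time Hypothesis, the lex-leader constraint cannot be propagated this
fast. We then prove that a polynomial in $|G|$ is necessary in the worst case,
even for value symmetry and even if most of the symmetry is left unbroken. For
every fixed $\epsilon>0$, there are abelian groups of value symmetries with $n$
variables, $n^{O(1)}$ values and order $2^{\Theta(n\log n)}$ for which
\emph{every} constraint that keeps between $1$ and $|G|^{1-\epsilon}$ members of
each class needs such a decomposition to have size $|G|^{\Omega(1)}$. This bound
is unconditional. For groups of the same kind, no such constraint has any
polynomial time domain consistency algorithm unless $NP\subseteq P/poly$.
\end{abstract}

\section{Introduction}

Value symmetry is usually regarded as the easy kind of symmetry. We can test in
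polynomial time whether an assignment is the lexicographically least in its
class, and we can avoid symmetric branches during search with polynomial
overhead \cite{getree,puget}. Propagation is harder. Enforcing domain consistency
on the lex-leader constraint for value symmetries is NP-hard \cite{walsh07}. In
their study of the parameterized complexity of global constraints, Bessiere
{\it et al.} traced this difficulty to the number $k$ of symmetries, and gave a
decomposition whose cost grows as $2^k$ \cite{source}.

Both results concern one particular constraint. A modeller has two ways to
escape them. One is to keep some other member of each class. The other is to
keep many members, and settle for removing part of the symmetry. What does
propagation cost when both are allowed?

In this paper, we answer this question for decompositions into clauses, in the
worst case over groups and up to the value of the exponent. The cost is
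$|G|^{\Theta(1)}$, where $G$ is the symmetry group. Choosing representatives by
hashing makes the dependence on $|G|$ polynomial for every group
(Theorem~\ref{thm:upper}). Our main result is the converse
(Theorem~\ref{thm:lower}). For each $\epsilon>0$, we exhibit groups of value
symmetries for which size $|G|^{\Omega(1)}$ is needed even to cut every class
down to $|G|^{1-\epsilon}$ members, however these members are chosen. The size
needed is exponential in the number of variables, and the proof uses no
complexity assumption. The same method shows that such partial symmetry
breaking is NP-hard to propagate, under non-uniform reductions, by any algorithm
(Theorem~\ref{thm:np}).

\section{Formal background}

We have variables $X_1$ to $X_n$ and a set $D$ of $d$ values. A constraint is a
set $S\subseteq D^n$ of tuples. The current domains $dom(X_i)\subseteq D$ define
a \emph{box} $B=dom(X_1)\times\cdots\times dom(X_n)$, which we describe by the
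$nd$ bits $[v\in dom(X_i)]$. The constraint is \emph{domain consistent} iff each
value in each domain occurs, for that variable, in a tuple of $B\cap S$. Let
$f_S(B)=1$ iff $B\cap S\neq\emptyset$. This is a monotone function of the $nd$
bits. Enforcing domain consistency computes $f_S$, and $nd$ evaluations of $f_S$
enforce domain consistency. We write $[t]$ for $\{1,\ldots,t\}$, and logarithms
are to base 2 unless marked.

A \emph{value symmetry} applies one permutation of $D$ to every coordinate of a
tuple. A \emph{variable symmetry} permutes the coordinates. A group $G$ generated
by such symmetries divides $D^n$ into orbits, which we call \emph{classes}. A
constraint is \emph{sound} for $G$ iff it contains a member of every class. Its
\emph{redundancy} is the largest number of members it contains from one class. It
is \emph{complete} iff it is sound and has redundancy 1. Posting nothing is sound
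and has redundancy at most $|G|$. The \emph{lex-leader} constraint keeps the
lexicographically least member of each class \cite{crawford}. For value
symmetries it is called \valsymbreak. Like \valsymbreak, the constraints that we
consider depend on $G$ and $n$, but not on the rest of the problem.

A \emph{decomposition} of $S$ is a CNF formula over the propositions $X_i=v$ and
any auxiliary variables, with the following property. When the propositions for
removed values are set to false, unit propagation enforces domain consistency on
$S$, and it fails iff $f_S(B)=0$. We use the following result of Bessiere,
Katsirelos, Narodytska and Walsh \cite{circuit}.

\begin{fact}\label{fact:circuit}
A decomposition of $S$ of size $s$ can be turned into a monotone circuit for
$f_S$, and a monotone circuit for $f_S$ of size $s$ into a decomposition of $S$,
in time $\poly(s,n,d)$.
\end{fact}

They state this for polynomial $s$, but their constructions work for any size.
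The first simulates unit propagation round by round. The second encodes one copy
of the circuit for each assignment $X_i=v$.

\section{An example}

Consider \valsymbreak\ for a group $G$. The automaton in \cite{source} remembers
which symmetries have been broken so far. The unbroken ones form a subgroup, and
every subgroup has at most $\log|G|$ generators. Hence at most $|G|^{\log|G|}$
states are reachable. This cannot be improved to a polynomial under the
Exponential Time Hypothesis (ETH), which implies that 3-SAT on $N$ variables has
no $2^{o(N)}$ time algorithm \cite{eth}. As in the reduction of \cite{walsh07},
early variables will choose a truth assignment and later ones will check the
clauses.

\begin{theorem}\label{thm:lex}
Assuming ETH, domain consistency on \valsymbreak\ for a group $G$, given as a
list, cannot be enforced in time $|G|^{o(\log|G|)}\poly(n,d)$.
\end{theorem}
\myproof
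Take a 3-CNF formula whose variables $y_{jl}$ are indexed by $j,l\in[k]$. Let
$G=\mathbb{F}_2^{2k}$ act on $D=\mathbb{F}_2^{2k}\times\mathbb{F}_2$ by
$g(f,b)=(f,b+f\cdot g)$. Order the values so that $(f,0)<(f,1)$. A tuple
$((f_i,b_i))_i$ first differs from its image under $g$ at the first $i$ with
$f_i\cdot g=1$. It is therefore a lex-leader iff, whenever $b_i=1$, the vector
$f_i$ lies in the span of $f_1,\ldots,f_{i-1}$.

Let $u_j$ be the $j$th unit vector of $\mathbb{F}_2^k$. For $j\le k$, let
$dom(X_j)=\{((u_j,w),0)\mid w\in\mathbb{F}_2^k\}$. We read the chosen $w$ as an
assignment to $y_{j1},\ldots,y_{jk}$. For each clause, add a variable whose domain
holds all $((u_j,w),1)$ such that assigning $w$ to $y_{j1},\ldots,y_{jk}$ makes a
literal of the clause true. In a lex-leader these later variables cannot enlarge
the span, and the only vector $(u_j,w)$ in the span is the one chosen by $X_j$.
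So the box contains a lex-leader iff the formula is satisfiable. Since $|G|=4^k$,
the stated running time would solve 3-SAT on $k^2$ variables in time
$2^{o(k^2)}$.
\myqed

\section{Hashed leaders}

Other representatives do better. If we pick them pseudo-randomly, then every
large box contains one. A small box can be searched, and a second use of hashing
lets unit propagation carry out this search.

\begin{theorem}\label{thm:upper}
Let $G$ be a group generated by variable and value symmetries, given as a list of
its elements. A randomized algorithm running in time $\poly(|G|,n,d)$ constructs
a complete constraint $S$ for $G$, and a CNF formula which is a decomposition of
$S$ with probability at least $1-2^{-nd}$.
\end{theorem}
\myproof
Let $G=\{g_0,\ldots,g_{K-1}\}$, $\tau=6Knd$ and $T=\tau K$. Encode tuples as
distinct elements of the field of order $2^s$, where
$s=n\lceil\log d\rceil+\lceil\log K\rceil+1$. We also read field elements as $s$
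bit integers. Choose a uniformly random polynomial $\phi$ of degree less than
$\tau$ over this field. Its values at any $\tau$ distinct points are independent
and uniform. Write $\hat x$ for the least member of the class of $x$, and let
\[ S=\{x\mid x=g_j(\hat x)\mbox{ where } j=\phi(\hat x)\bmod K\}. \]
This constraint is complete, and can be checked in time $\poly(K,n,d)$.

Each residue modulo $K$ has probability at least $1/(2K)$. A box with at least $T$
tuples meets at least $\tau$ classes, so it misses $S$ with probability at most
$(1-1/(2K))^\tau\le2^{-3nd}$. There are at most $2^{nd}$ boxes. Thus, except with
probability $2^{-2nd}$:
\begin{quote}
(a) every box that misses $S$ has fewer than $T$ tuples.
\end{quote}
Next, choose $3nd$ independent functions of the form
$h(x)=\sum_i h_i(x_i)\bmod T^2$, where all the $h_i(v)$ are independent uniform
residues. Two distinct tuples collide with probability $1/T^2$. So $h$ is
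injective on a given box of fewer than $T$ tuples with probability at least
$1/2$. Thus, except with probability $2^{-2nd}$:
\begin{quote}
(b) on every box with fewer than $T$ tuples, some chosen $h$ is injective.
\end{quote}

For a residue $w$, let $B_{h,w}$ be the result of enforcing domain consistency on
$h(x)=w$ in $B$. This constraint is recognized by an automaton which stores the
partial sum. The bits of $B_{h,w}$ are given by forward and backward reachability
in the unfolded automaton, and so by a monotone circuit of size $O(ndT^2)$.

Take a circuit of size $\poly(K,n,d)$ that checks $x\in S$ from the propositions
$X_i=v$. Push its negations to the inputs, and replace each $X_i\ne v$ by the
disjunction of $X_i=v'$ over $v'\neq v$. Conjoin a test that no domain is empty.
The result is a monotone circuit $C$ which is 0 on empty boxes, and which is 1 on
the box $\{x\}$ iff $x\in S$. We claim that, given (a) and (b),
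\[ f_S(B)=\bigwedge_h\bigvee_w C(B_{h,w}). \]
If $x\in B\cap S$ then $x\in B_{h,h(x)}$ for every $h$, so the right hand side is 1
by monotonicity. If $B$ misses $S$ then some $h$ is injective on $B$. For this
$h$, each $B_{h,w}$ is empty or is a single tuple outside $S$, so the right hand
side is 0. Fact~\ref{fact:circuit} now gives the decomposition.
\myqed

We can also apply Theorem~\ref{thm:upper} to a subgroup $G'$. This gives a sound
constraint for $G$ with redundancy at most $|G|/|G'|$, and a decomposition of size
$\poly(|G'|,n,d)$. Where there is a subgroup of order about $|G|^\epsilon$,
redundancy $|G|^{1-\epsilon}$ therefore costs $|G|^{O(\epsilon)}\poly(n,d)$. The
rest of the paper shows that some positive power of $|G|$ cannot be avoided.

\section{Arbitrary representatives}

The proof of Theorem~\ref{thm:lex} relies on knowing which tuples the constraint
keeps. We now know only how many it keeps from each class. However, this tells us
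that the constraint is relatively dense where classes are small, and sparse where
they are large. We shall encode a constraint satisfaction problem so that its
solutions give small classes, whilst a strongly unsatisfiable problem gives only
large ones. We then thin the domains at random, at rates for which a dense set
survives and a sparse one does not.

\subsection{The groups}

Let $F$ be the field of order $q$, where $q\ge r$ is a power of two. Let
$G(t,q,r)$ be the additive group of sequences $g=(g_1,\ldots,g_t)$ of polynomials
over $F$ of degree less than $r$. It acts faithfully on the points
$(u,z,b)\in[t]\times F\times F$ by
\[ g(u,z,b)=(u,z,b+g_u(z)). \]
We call $z$ the \emph{name} of the point and $b$ its \emph{label}. A value is a
sequence of $a$ points, for a constant $a$, and $g$ acts on each point in the
sequence. This is an abelian group of $q^{rt}$ value symmetries on $d=(tq^2)^a$
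values.

\subsection{Scattered instances}

A \emph{scheme} has $t$ variables, identified with $[t]$, and $n$ scopes
$(e_{i1},\ldots,e_{ia})\in[t]^a$. We call $(i,j)$ a \emph{slot} of the variable
$e_{ij}$. An \emph{instance} of the scheme over an alphabet $V$ gives a table
$R_i\subseteq V^a$ to each scope. We describe it by the bits $[\sigma\in R_i]$. It
is \emph{satisfiable} iff some assignment in $V^t$ puts every scope in its table.
A \emph{choice} picks one row from each table, with no requirement that the rows
agree. Each variable then receives a letter of $V$ at each of its slots. The
instance is \emph{$r$-scattered} iff, in every choice, at most $t/r$ variables
receive fewer than $r$ different letters. For $r\ge2$, such an instance is
unsatisfiable.

\subsection{Branching sets}

The \emph{density} of $A\subseteq Y^L$ is $|A|/|Y|^L$. We say that $A$ is
\emph{$(k_1,\ldots,k_L)$-branching} iff there are sets $A_j\subseteq Y^j$ such that
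$A_0$ holds the empty word, $A_L=A$, and every word in $A_{j-1}$ has more than
$|Y|4^{-k_j}$ one-letter extensions in $A_j$.

\begin{lemma}\label{lem:branch}
A set $A\subseteq Y^L$ of density at least $\alpha>0$ is
$(k_1,\ldots,k_L)$-branching for some positive integers $k_j\le1+\log_4|Y|$ with
$\sum_jk_j\le2L+\log(1/\alpha)$.
\end{lemma}
\myproof
We construct the sets from $A_L=A$ downwards. Suppose $A_j$ has density
$\alpha_j>0$. For $k\ge1$, consider the words of length $j-1$ whose fraction of
extensions in $A_j$ lies in $(4^{-k},4^{1-k}]$. Let $\beta_k$ be the density of
these words. Then $\alpha_j\le\sum_k\beta_k4^{1-k}$. As $\sum_k2^{-k}=1$, some $k$
has $\beta_k4^{1-k}\ge\alpha_j2^{-k}$. Take this $k$ as $k_j$ and these words as
$A_{j-1}$. Then $\alpha_{j-1}\ge\alpha_j2^{k_j-2}$. In particular $A_{j-1}$ is not
empty, so $4^{1-k_j}\ge1/|Y|$. Finally,
$1=\alpha_0\ge\alpha\prod_j2^{k_j-2}$.
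\myqed

\begin{lemma}\label{lem:hit}
Let $A$ be $(k_1,\ldots,k_L)$-branching, and let $\Lambda_1,\ldots,\Lambda_L$ be
independent random subsets of $Y$. Suppose that $\Lambda_j$ misses any fixed set of
more than $|Y|4^{-k_j}$ letters with probability at most $\eta$. Then
$\prod_j\Lambda_j$ misses $A$ with probability at most $L\eta$.
\end{lemma}
\myproof
Starting from the empty word, extend a word of $A_{j-1}$ to a word of $A_j$ by the
first suitable letter of $\Lambda_j$. The word built so far is independent of
$\Lambda_j$, so each step fails with probability at most $\eta$.
\myqed

\subsection{The reduction}

\begin{theorem}\label{thm:embed}
Fix integers $a,c\ge1$ and $r\ge5$, and let $t$ be large enough in terms of these.
Take a scheme with $t$ variables and $n\le ct$ scopes of length $a$, and an
alphabet $V$ of size $m$. Put $P=(mt)^2$, let $q$ be the least power of two with
$q\ge2(16tP^a)^c$, and let $G=G(t,q,r)$. Let $S\subseteq D^n$ be any sound
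constraint for $G$ with redundancy at most $|G|^{1-5/r}$. Then there is a random
map from instances of the scheme to boxes such that:
\begin{enumerate}
\item for each outcome, every bit of the box is a (possibly empty) disjunction of
bits of the instance;
\item the box of a satisfiable instance misses $S$ with probability at most
$2^{-t}$;
\item the box of an $r$-scattered instance meets $S$ with probability at most
$2^{-t}$.
\end{enumerate}
\end{theorem}
\myproof
Fix a set $Z\subseteq F$ of $P$ names. A \emph{pattern} $\zeta$ gives a name
$\zeta_{ij}\in Z$ to each slot. For $b=(b_1,\ldots,b_n)\in(F^a)^n$, let
$x(\zeta,b)$ be the tuple in which the $j$th point of $X_i$ is
$(e_{ij},\zeta_{ij},b_{ij})$. Let $S_\zeta=\{b\mid x(\zeta,b)\in S\}$.

Suppose $\zeta$ uses $m_u$ different names at the slots of $u$, and put
$\rho(\zeta)=\sum_u\min(r,m_u)$. Symmetries preserve $\zeta$ and translate $b$.
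Evaluating polynomials of degree less than $r$ at $m_u$ different points is a
linear map of rank $\min(r,m_u)$. The tuples $x(\zeta,b)$ therefore divide into
classes of size exactly $q^{\rho(\zeta)}$. The constraint keeps between 1 and
$q^{(r-5)t}$ members of each. Hence
\begin{equation}\label{eq:density}
q^{-\rho(\zeta)}\ \le\ \mbox{density of }S_\zeta\ \le\ q^{(r-5)t-\rho(\zeta)}.
\end{equation}
We use nothing else about $S$.

\emph{Choosing the rates.}
Each $z\in Z^t$ defines a pattern $\zeta^z$, which gives the name $z_u$ to every
slot of $u$. We have $\rho(\zeta^z)\le t$. By (\ref{eq:density}) and
Lemma~\ref{lem:branch} with $Y=F^a$, the set $S_{\zeta^z}$ is
$(k_1,\ldots,k_n)$-branching for a vector with $1\le k_i\le a\log q$ and
\begin{equation}\label{eq:budget}
\prod_i4^{k_i}\le16^nq^{2t}.
\end{equation}
The vector may depend on $z$, but there are at most $(a\log q)^n$ candidates. Fix
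one vector $(k_1,\ldots,k_n)$ that serves for all $z$ in a set $A\subseteq Z^t$ of
density at least $(a\log q)^{-n}$.

Now apply Lemma~\ref{lem:branch} to $A$, with $Y=Z$. The set $A$ is
$(h_1,\ldots,h_t)$-branching with $\sum_uh_u\le2t+ct\log(a\log q)$. Call a variable
$u$ \emph{bad} if $h_u>\frac14\log P$, and \emph{good} otherwise. Since
$\log q=O(\log P)$, the number of bad variables is $O(t\log\log P/\log P)$. As
$P\ge t^2$, this is at most $t/r$ for large $t$. A good variable has
$P4^{-h_u}\ge\sqrt P=mt$. Everything so far depends on $S$ and the scheme, but
not on the instance.

\emph{The map.}
We make the following random decisions independently. For each $u\in[t]$ and each
name $y\in Z$, pick a uniform letter $\val_u(y)\in V$. For each $i\in[n]$, put each
element of $F^a$ into a set $\Lambda_i$ with probability
$p_i=\min(1,t4^{k_i}/q^a)$.

Given an instance, call names $(y_1,\ldots,y_a)\in Z^a$ \emph{admissible} for scope
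$i$ iff some row $\sigma\in R_i$ has $\sigma_j=\val_{e_{ij}}(y_j)$ for every $j$
such that $e_{ij}$ is good. Let $dom(X_i)$ consist of the values
$((e_{ij},y_j,b_{ij}))_{j\in[a]}$ whose names are admissible for scope $i$ and whose
label vector $b_i$ lies in $\Lambda_i$. This gives property~1. Call a pattern
admissible iff its names are admissible for every scope. The box consists of the
tuples $x(\zeta,b)$ with $\zeta$ admissible and $b\in\prod_i\Lambda_i$.

\emph{Satisfiable instances.}
Let $v\in V^t$ be a solution. For good $u$, let $Z_u$ be the set of names $y$ with
$\val_u(y)=v_u$. For bad $u$, let $Z_u=Z$. For good $u$, the set $Z_u$ misses a
fixed set of more than $mt$ names with probability at most
$(1-1/m)^{mt}\le e^{-t}$. By Lemma~\ref{lem:hit}, except with probability
$te^{-t}$, there is some $z\in A\cap\prod_uZ_u$. The pattern $\zeta^z$ is then
admissible.

Fix the maps $\val_u$ and such a $z$. The set $S_{\zeta^z}$ is
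$(k_1,\ldots,k_n)$-branching. Each $\Lambda_i$ misses a fixed set of more than
$q^a4^{-k_i}$ elements with probability at most $e^{-t}$. By Lemma~\ref{lem:hit}
again, $\prod_i\Lambda_i$ meets $S_{\zeta^z}$ except with probability $ne^{-t}$. For
large $t$ we have $(t+n)e^{-t}\le2^{-t}$, which gives property~2.

\emph{Scattered instances.}
Fix the maps $\val_u$, and let $\zeta$ be admissible. The rows that witness this form
a choice. All but $2t/r$ variables are good and receive at least $r$ different
letters in this choice. At a slot of a good variable, the letter is a function of
the name. Each of these variables therefore has at least $r$ different names, and
$\rho(\zeta)\ge(r-2)t$. By (\ref{eq:density}), $S_\zeta$ has density at most
$q^{-3t}$. By (\ref{eq:budget}), the expected size of
$S_\zeta\cap\prod_i\Lambda_i$ is at most
\[ q^{-3t}q^{an}\prod_ip_i\ \le\ q^{-3t}\,t^n\,16^nq^{2t}\ =\ (16t)^nq^{-t}. \]
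There are at most $P^{an}$ patterns. The expected number of tuples of $S$ in the
box is thus at most $(16tP^a)^nq^{-t}\le2^{-t}$, which gives property~3.
\myqed

\section{Size of decompositions}

The reduction is monotone. It therefore suffices to show that monotone circuits
cannot cheaply tell satisfiable instances from scattered ones. We need two tools
from proof complexity. The \emph{width} of a resolution refutation is the length of
its longest clause.

\begin{fact}\label{fact:width}
Fix $c$, and choose $ct$ parity equations independently, each on three distinct
random variables out of $t$ and with a random right hand side. Write each as four
clauses. With probability $1-o(1)$, every resolution refutation of these clauses
has width $\Omega(t)$.
\end{fact}

This is a standard use of the method of Ben-Sasson and Wigderson \cite{bsw}. By a
union bound, there is a $\delta>0$ such that, with probability $1-o(1)$, any
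$s\le\delta t$ equations involve more than $7s/4$ variables. More than $s/2$
variables then occur exactly once in them, so all such sets of equations are
satisfiable. A refutation must hence contain a clause that is minimally implied by
between $\delta t/3$ and $2\delta t/3$ equations. This clause mentions every
variable that occurs exactly once in those equations.

A \emph{rectangle-dag} for a search problem on inputs
$\mathcal{A}\times\mathcal{B}$ is a rooted acyclic graph of out-degree at most two.
Each node carries a set $\mathcal{A}'\times\mathcal{B}'$ of inputs. The root carries
all inputs, the set at an inner node is covered by those at its children, and each
leaf has an answer that is correct throughout its set. The second tool is the
lifting theorem of Garg, G\"o\"os, Kamath and Sokolov \cite{ggks}.

\begin{fact}\label{fact:lift}
There is a constant $\Delta$ with the following property. Let $\Phi$ be an
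unsatisfiable CNF formula on $N$ variables whose refutations need width $w$, and let
$M=N^\Delta$. Given pointers $p\in[M]^N$ and strings $W\in(\{0,1\}^M)^N$, consider
finding a clause of $\Phi$ that is falsified by $(W_1[p_1],\ldots,W_N[p_N])$. Every
rectangle-dag for this problem on inputs $(p,W)$ has $N^{\Omega(w)}$ nodes.
\end{fact}

In the next two theorems, the hidden constants depend on $\epsilon$.

\begin{theorem}\label{thm:lower}
For every $0<\epsilon\le1$ there is a $\gamma>0$ such that, for infinitely many $n$,
there is an abelian group $G$ of value symmetries with $d=n^{O(1)}$,
$|G|=2^{\Theta(n\log n)}$ and the following property. If $S\subseteq D^n$ is sound for
$G$ and has redundancy at most $|G|^{1-\epsilon}$, then every decomposition of $S$
has size at least $|G|^\gamma$.
\end{theorem}
\myproof
Let $r=\lceil5/\epsilon\rceil$, $\ell=\lceil\log(2r^3)\rceil$ and
$c=4r^3(1+\ell r)$. Let $t$ be large and $n=ct$.

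\emph{A scattered instance of large width.}
Form an instance $I_0$ with $t$ variables over the alphabet $\mathbb{F}_2^\ell$.
Independently for each $i\in[n]$, choose a random scope of three distinct variables
and a random $\beta_i\in\mathbb{F}_2^\ell$. The $i$th table holds the triples that
sum to $\beta_i$.

Suppose $I_0$ is not $r$-scattered. Then there is a set $U$ of $\lceil t/r\rceil$
variables, and a list of $r$ letters for each of them, such that every scope inside
$U$ has a row drawn from the lists. There are at most $2^{(1+\ell r)t}$ ways to pick
$U$ and the lists. Fix one. A scope lies inside $U$ with probability at least
$1/(2r^3)$. The lists then give at most $r^3$ sums, and $\beta_i$ avoids all of them
with probability at least $1/2$. Hence $I_0$ fails to be $r$-scattered with
probability at most $2^{(1+\ell r)t}e^{-n/(4r^3)}=o(1)$.

Write the equations of $I_0$ bit by bit as a CNF formula $\Phi$ on $N=\ell t$
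variables. This is a union of $\ell$ formulas on disjoint sets of variables, each
distributed as in Fact~\ref{fact:width}. Resolution never combines clauses from
different parts. We can therefore fix an $r$-scattered $I_0$ for which $\Phi$ is
unsatisfiable and needs width $\Omega(t)$.

\emph{From a decomposition to a circuit.}
Let $M=N^\Delta$ and $V=[M]^\ell$. Take the group $G$ of Theorem~\ref{thm:embed} for
the scheme of $I_0$, with $a=3$ and alphabet $V$. The numbers $m$, $P$, $q$ and $d$
are polynomial in $t$, and $q\ge t$. So $|G|=q^{rt}=2^{\Theta(n\log n)}$. As
$5/r\le\epsilon$, Theorem~\ref{thm:embed} applies to $S$.

Suppose $S$ has a decomposition of size $s$. Compose the circuit of
Fact~\ref{fact:circuit} with the random map. We get a random monotone circuit of size
$\poly(s,t)$ on the $J=nm^3$ bits of an instance. It accepts each satisfiable
instance, and rejects each $r$-scattered one, except with probability $2^{-t}$. The
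majority of $2J+1$ independent copies errs on such an instance with probability at
most $2^{2J+1}2^{-t(J+1)}<2^{-J}$. There are $2^J$ instances, and majority has
monotone circuits of polynomial size. So one monotone circuit $C$, with fan-in two
and size $\poly(s,t)$, accepts all satisfiable instances and rejects all
$r$-scattered ones.

\emph{From the circuit to a rectangle-dag.}
We read $p\in[M]^N$ as an assignment in $V^t$. Let $I_p$ be the instance in which
each table holds only the row given by $p$. This is satisfiable. Given $W$, a letter
of $V$ for the variable $u$ points to one bit in each of the $\ell$ strings
belonging to $u$. It thus decodes to a letter of $\mathbb{F}_2^\ell$. Let $I_W$ be
the instance whose tables hold the rows that decode to rows of $I_0$. A choice for
$I_W$ decodes to a choice for $I_0$, and decoding cannot increase the number of
different letters that a variable receives. So $I_W$ is $r$-scattered.

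Give each gate of $C$ the set of pairs $(p,W)$ for which it is true on $I_p$ and
false on $I_W$. This set is a rectangle. The output gate has all pairs, and the set
at an AND or OR gate is covered by the sets at its two inputs. Consider an input bit
$[\sigma\in R_i]$. Throughout its rectangle, the pointers for scope $i$ equal
$\sigma$, and the bits that they point to falsify one of the $4\ell$ clauses for
that scope. Which clauses are falsified depends only on $W$. We can thus split the
rectangle into at most $4\ell$ leaves, each with a correct answer. This gives a
rectangle-dag with $O(|C|)$ nodes. By Fact~\ref{fact:lift},
$\poly(s,t)\ge N^{\Omega(t)}$. Hence $s\ge2^{\Omega(n\log n)}\ge|G|^\gamma$ for some
constant $\gamma>0$.
\myqed

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the smallest
decomposition for these groups has size $|G|^{\Theta(1)}$. This holds for every bound
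on the redundancy from 1 to $|G|^{1-\epsilon}$. Within this range, leaving symmetry
unbroken can change only the exponent.

\section{Other propagators}

Some constraints have a polynomial time propagator but no small decomposition
\cite{circuit}. We now show that a specialized algorithm is unlikely to help here.
The map in Theorem~\ref{thm:embed} depends on the scheme, so we need hard instances
that all share one scheme. A \emph{label cover} instance is a bipartite graph with a
binary constraint on each edge, over a common alphabet.

\begin{fact}\label{fact:pcp}
For every $\delta>0$, there is a polynomial time reduction from SAT to label cover
with a constant alphabet, in which each side of the graph is regular of constant
degree. If the formula is satisfiable, all edges can be satisfied. If not, at most a
fraction $\delta$ can. The graph depends only on the length of the formula.
\end{fact}

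Feige and Jozeph prove the PCP theorem for 3-SAT by a reduction whose clause-variable
graph depends only on the input size (Theorem~5 in \cite{universal} and its proof).
Fact~\ref{fact:pcp} follows by the usual steps: make the constraint graph regular with
expanders \cite{dinur}, pass to its edge-vertex incidence graph, and apply parallel
repetition \cite{raz}. Each step builds the new graph from the old graph alone.

\begin{theorem}\label{thm:np}
For every $0<\epsilon\le1$ there are numbers $n_N=N^{O(1)}$ and abelian groups $G_N$
of value symmetries, with generators computable in time $N^{O(1)}$, such that the
following holds. For each $N$, let $S_N$ be any constraint on $n_N$ variables that is
sound for $G_N$ and has redundancy at most $|G_N|^{1-\epsilon}$. Then circuits of
polynomial size map each formula of length $N$ to a box that meets $S_N$ iff the
formula is satisfiable. Hence domain consistency on the $S_N$ cannot be enforced in
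polynomial time unless $NP\subseteq P/poly$.
\end{theorem}
\myproof
Let $r=\lceil5/\epsilon\rceil$, and apply Fact~\ref{fact:pcp} with $\delta=1/r^2$. By
taking disjoint copies, we may suppose that the number $t$ of left vertices exceeds
$N$ and is as large as Theorem~\ref{thm:embed} requires. The variables of our scheme
are the left vertices. Each right vertex gives a scope, which lists the left ends of
its $a$ edges. There are $n_N=O(t)$ scopes. The table of a right vertex holds the rows
for which some one letter at that vertex satisfies all $a$ edges.

A satisfiable formula gives a satisfiable instance. Suppose that the instance is not
$r$-scattered, and take a choice that shows this. Give each right vertex a letter that
supports its chosen row. Give each left vertex the letter that it receives most often.
More than $t/r$ left vertices then have at least a fraction $1/r$ of their edges
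satisfied. By regularity, more than a fraction $1/r^2$ of all edges are satisfied, so
the formula is satisfiable. An unsatisfiable formula thus gives an $r$-scattered
instance.

Let $G_N$ be the group of Theorem~\ref{thm:embed}. It has $rt\log q$ generators, and
$q$ and $d$ are polynomial in $N$. The random map errs on each formula with
probability at most $2^{-t}<2^{-N}$. There are at most $2^N$ formulas of length $N$
bits, so one outcome is correct for all of them. By property~1, this outcome is
computed by a circuit of polynomial size.
\myqed

In particular, unless $NP\subseteq P/poly$, the polynomial in $|G|$ in
Theorem~\ref{thm:upper} cannot be replaced by a polynomial in the number of
generators, whatever kind of propagator we use.

\section{Other related work}

Several earlier results limit static symmetry breaking. Lex-leaders under variable
symmetry are NP-hard to recognize \cite{crawford}, and Luks and Roy studied the size
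of formulas that describe them \cite{luks}. Narodytska and Walsh extended the
hardness of recognition to any ordering in which assignments can be ranked and
unranked efficiently, using a group that depends on the ordering \cite{orderings}.
Anders, Brenner and Rattan allow arbitrary representatives \cite{anders}. They show
that efficiently computable complete symmetry breaking predicates for certain
variable symmetries would give short certificates of graph non-isomorphism. These
results are about describing or recognizing representatives. For value symmetry that
task is easy, so a lower bound has to come from propagation itself. The closest
published work is Walsh's proof that the lex-leader constraint for value symmetries is
NP-hard to propagate \cite{walsh07}, together with the fixed-parameter algorithm in
\cite{source}.

Our proofs borrow several ideas. Monotone circuits were used to bound the size of
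decompositions in \cite{circuit}. The passage from circuits to rectangle-dags goes
back to Razborov \cite{razborov}, and the instances $I_p$ and $I_W$ follow the
construction in \cite{ggks}. Lemma~\ref{lem:branch} is a pigeonhole argument in the
spirit of the thickness lemma of Raz and McKenzie \cite{rm}. The proof of
Theorem~\ref{thm:upper} uses hashing with limited independence \cite{wc}, and removes
negations in the way that Berkowitz did for slice functions \cite{berkowitz}. Fixing
one random outcome for all inputs is Adleman's argument \cite{adleman}.

\section{Conclusions}

We have shown that, in the worst case, the number of symmetries determines up to a
polynomial the size of a decomposition that breaks symmetry and achieves domain
consistency. Size $\poly(|G|,n,d)$ always suffices. For some abelian groups of value
symmetries, size $|G|^{\Omega(1)}$ is needed, whichever representatives are kept and
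even if $|G|^{1-\epsilon}$ of them may remain in each class. For groups of the same
kind, all such constraints are NP-hard to propagate under non-uniform reductions.

These results have limits. Hashed leaders prune nothing until the box is small, so
Theorem~\ref{thm:upper} settles a question of complexity and is not offered as a
practical method. The exponents in our upper and lower bounds are far apart. The lower
bounds concern constraints that limit the redundancy in every class, and leave room for
methods that do well on most classes or that propagate only partially. They also concern
groups that we constructed for the purpose. When all values are interchangeable, value
precedence breaks all symmetry and is easy to propagate \cite{precedence}. We do not know
whether some complete constraint has a small decomposition when the values divide into
many sets, each of which is fully interchangeable.

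\end{document}
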